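# The space complexity of approximating the size of a self-join

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a binary relation on a set of $n$ elements. The self-join size of a sequence $a_1,\ldots,a_m$ is the number of pairs $(i,j)$ with $a_iRa_j$. When $R$ is equality, this is the second frequency moment. For every $R$ we determine the memory needed to approximate this number as the elements arrive, up to a polynomial and up to factors polylogarithmic in $nm$. For randomized one-pass algorithms it is governed by the largest $t$ such that some $t$ elements each have $t$ pairwise unrelated private neighbors. Two related parameters govern multi-pass algorithms and deterministic one-pass algorithms. The sequences contain insertions only, and running time is not restricted.

## 1 Introduction

Fix a binary relation $R$ on $N=\{1,\ldots,n\}$. The *self-join size* of a sequence $A=(a_1,a_2,\ldots)$ of at most $m$ members of $N$ is
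$$J=|\{(i,j): a_iRa_j\}|.$$
We assume nothing about $R$. It may express equality of keys, proximity, overlap, a comparison, or any combination of these. The size of a join of two different tables is a special case, in which $N$ is the disjoint union of their domains.

Estimating such numbers while records are being inserted is a basic task in query optimization, and it was a principal motivation for the work of Alon, Matias and Szegedy [3] (see also [2]). For equality, $J$ is the frequency moment $F_2$, which they showed can be approximated in logarithmic space. We ask which other relations allow this, and what obstructs it for the rest.

Several particular cases have been studied. Das, Gehrke and Riedewald [12] considered spatial joins, and Rafiei and Deng [19] considered records that agree in many attributes. Liu and Zhang [18] showed that general similarity functions can require linear space in one pass, and Zhang [21, 22] obtained small-space algorithms for the real-valued cosine and Gaussian similarities. General classifications are known for other problems. The zero-one laws of [9, 8] concern sums of a function of the individual frequencies. Brakensiek and Guruswami [7] and Sharma and Velusamy [20] showed that *non-redundancy* governs the sparsification and the streaming satisfiability of constraint systems. In our setting non-redundancy is the largest number of elements that each have a private neighbor. It equals $n$ for equality, so it cannot be the answer here. We know of no earlier characterization of the relations whose self-join size can be approximated in polylogarithmic space.

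Call $a$ and $b$ *adjacent*, and write $a\sim b$, if $aRb$ or $bRa$. A list of elements is *independent* if entries in different places are never adjacent. Thus an element may be repeated in such a list only if it is not related to itself.

A *$t$-fan* consists of *centers* $c_1,\ldots,c_t$ and independent lists $Y_1,\ldots,Y_t$, each of length $t$, such that every entry of $Y_i$ is adjacent to $c_i$ and to no other center. The fan is *separated* if the concatenation of its lists is independent. Let $\tau=\tau(R)$ be the largest $t$ for which there is a $t$-fan, and let $\sigma=\sigma(R)$ be the largest $t$ for which there is a separated one. Let $\iota=\iota(R)$ be the largest size of a subset of $N$ on which $R$ is equality.

We show that these three numbers determine the space complexity of every self-join. Fix the relative error at $0.1$ and the success probability at $3/4$. In each row of the table, either quantity is bounded by a polynomial in the other and in $\lg(nm)$. The polynomials do not depend on $R$.

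| Algorithms | Least possible cost | Parameter |
|---|---|---|
| randomized, one pass | memory | $\min\{\tau,m\}$ |
| randomized, any number of passes | passes times memory | $\min\{\sigma,m\}$ |
| deterministic, one pass | memory | $\min\{\tau+\iota,m\}$ |

For equality we have $\tau=\sigma=1$ and $\iota=n$, in agreement with [3].

The table and its proofs have three consequences, each up to the same polynomial losses. First, approximating $J$ to within any constant factor by a randomized algorithm is as hard as approximating it to within one percent. Second, the randomized streaming problem is no harder than the corresponding communication problem for just two parties. Third, randomness saves space in one pass only if $R$ contains a large copy of equality.

The main work is the one-pass upper bound. A bound on $\tau$ allows a set of elements to be replaced by a small subset that misses only a few independent neighbors. A streaming algorithm makes many such replacements, however, and the missed neighbors accumulate. We arrange that, for each element, almost all of them lie in a set of small independence number. Such sets are then handled by an adaptive version of the sampling algorithm of [3].

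Throughout, $n,m\ge2$ and $R$ are known to the algorithm, and $R$ may be consulted for free. We count the bits kept between consecutive elements, including any random bits that are to be used again.

Section 2 contains the randomized algorithms. Section 3 contains the lower bounds and the treatment of deterministic algorithms. Section 4 gives examples, and Section 5 lists some open problems.

## 2 Space efficient algorithms for arbitrary relations

Let $0<\lambda\le1$ be the permitted relative error. We may assume in this section that $R$ is reflexive and that the length of the sequence is a known power of two.

To see this, pad the sequence with a new element, related to nothing, until its length $m$ is a power of two. Let $M$ be the least power of two with $M\ge 8m/\lambda$. Repeat each term $M$ times, and then replace the $x$-th term $a$ by the pair $(a,x)$. Relate $(a,x)$ to $(b,y)$ if $aRb$ or $(a,x)=(b,y)$. The new self-join size $J'$ satisfies
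$$J\le J'/M^2\le J+\lambda/8 .$$
Since $J$ is an integer, it suffices to estimate $J'$ with relative error $\lambda/4$, divide by $M^2$, and output $0$ if the result is below $1/2$. In a $t$-fan with $t\ge2$, no center belongs to its own list. Such a fan therefore projects to a $t$-fan of $R$, and a separated fan projects to a separated one.

From now on $R,n,m,\lambda$ refer to the new instance, so that $\lambda\le1/4$. Put $L=\lceil\lg(nm)\rceil+10$. Each algorithm has an integer parameter $t\ge2$, and we call a quantity *small* if it is at most $(tL/\lambda)^{O(1)}$. The symbol $c_0$ denotes a sufficiently large constant. *With high probability* means with failure probability at most $2^{-cL}$, where $c$ can be made any constant by increasing $c_0$. All union bounds involve $2^{O(L)}$ events. A procedure that exceeds its memory allowance is stopped and counted as failing. We ignore inessential rounding.

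### 2.1 Fans and independent sets

Let $\Gamma(a)$ be the set of elements adjacent to $a$, and let $\Gamma(C)=\bigcup_{a\in C}\Gamma(a)$. For $X\subseteq N$ let $\alpha(X)$ be the largest size of an independent subset of $X$. The function $\alpha$ is monotone and subadditive.

We apply the same terms to *positions* of the sequence, through the elements that occupy them. For a set $S$ of positions, let $d_S(b)$ be the number of positions of $S$ adjacent to $b$, and let $e(S)=\sum_{i\in S}d_S(a_i)$. Turán's theorem (see [4]) states that
$$|S|^2\le\alpha(S)\,e(S).\tag{1}$$
Let $K(a,b)\in\{0,\frac12,1\}$ be the average of the indicators of $aRb$ and $bRa$. The self-join size of $S$ is $J(S)=\sum_{i,j\in S}K(a_i,a_j)$, and $J(S)\le e(S)\le2J(S)$.

**Lemma 2.1** *Suppose there is no $t$-fan. Let $w$ be a nonnegative weight function on $N$ with $w(N)>0$, and suppose every $x\in\Lambda\subseteq N$ satisfies $w(\Gamma(x))\le w(N)/(8t)$. Then some $c$ with $w(c)>0$ has $\alpha(\Gamma(c)\cap\Lambda)<2t$.*

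**Proof.** Otherwise choose, for each $c$ of positive weight, an independent set $Y_c\subseteq\Gamma(c)\cap\Lambda$ of size $2t$. Draw $c_1,\ldots,c_{2t}$ independently with probabilities proportional to $w$. The expected number of members of $Y_{c_i}$ adjacent to some $c_j$ with $j\ne i$ is less than $2t\cdot2t/(8t)=t/2$. So with probability at least $1/2$ there are at most $t$ such members. In some outcome this holds for $t$ indices $i$, and these yield a $t$-fan. □

**Lemma 2.2** *Suppose there is no $t$-fan. Every $X\subseteq N$ has a subset $C$ with $|C|<t$ such that $\alpha(\Gamma(x)\setminus\Gamma(C))\le t^2L$ for all $x\in X$.*

We call such a $C$ a *cover* of $X$.

**Proof.** If $|X|<t$ take $C=X$. Otherwise split $X$ into halves, find their covers recursively, and let $C'$ be the union of the two covers. As long as $|C'|\ge t$, some $c\in C'$ has $\alpha(\Gamma(c)\setminus\Gamma(C'\setminus\{c\}))<t$, since there is no $t$-fan. Delete it. After fewer than $t$ deletions we have $|C'|<t$, and $\Gamma(C')$ has lost a set of independence number at most $t^2$. The recursion has at most $L$ levels. □

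### 2.2 Estimating $J$ in one pass

**Theorem 2.3** *For every relation $R$ and every $0<\lambda\le1$ there is a randomized one-pass algorithm that uses*
$$\big((\tau(R)+1)\lg(nm)/\lambda\big)^{O(1)}$$
*memory bits and, with probability at least $3/4$, outputs a number within $\lambda J$ of $J$.*

Take $t=\max\{\tau,1\}+1$, so that there is no $t$-fan. A *dyadic* interval of positions is one of the form $(u2^v,(u+1)2^v]$. The algorithm estimates $J(I)$ for every dyadic interval $I$ at the moment when $I$ ends. If $I$ has left half $B$ and right half $B'$, then
$$J(I)=J(B)+J(B')+2\sum_{i\in B}\sum_{j\in B'}K(a_i,a_j),\tag{2}$$
so the task is to estimate the last sum. For this we may use the estimates already obtained for shorter intervals.

Accordingly, fix $B$ and $B'$. Assume that for each dyadic $I\subseteq B$ we receive, together with the last element of $I$, a fixed integer $T_I$ with
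$$e(I)\le T_I\le4e(I).\tag{3}$$
For any interval $E\subseteq B$, let $T(E)$ be the sum of $T_I$ over the dyadic intervals $I\subseteq E$. This function is superadditive and can be computed while $E$ is read. Also $T(E)\ge|E|$ and $T(B)\le4Le(B)$.

We shall sample positions of $B$ with unequal probabilities. The first ingredient of these probabilities uses the counter of [3, Section 2.1]. For dyadic $I\subseteq B$ and $i\in I$ put
$$r_i(I)=|\{j\in I:\ j\ge i,\ a_j\sim a_i\}|,\qquad p_i=\min_{I\ni i}\frac{r_i(I)}{T_I}.$$
Discarding a sample whose counter grows too slowly is an idea used in [10, 13]. The harmonic sum in the next proof is similar to one in [1].

**Lemma 2.4** *Let $S$ be a subset of an interval $E\subseteq B$. Then*
$$\sum_{i\in S}\frac1{p_i}\le2L\,\alpha(S)\,T(B)\qquad\text{and}\qquad |S|^2\le2L\,\alpha(S)\,T(E).$$

**Proof.** Fix a dyadic $I$. Let $S'$ consist of the $u$ positions of $S\cap I$ with the least values of $r_i(I)$, and let $r$ be the largest of these values. Then $e(S')\le2ur$, so (1) gives $1/r\le2\alpha(S)/u$. Summing over $u$,
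$$\sum_{i\in S\cap I}1/r_i(I)\le2L\alpha(S).$$
The first assertion follows because $1/p_i\le\sum_{I\ni i}T_I/r_i(I)$.

For the second, partition $E$ into at most $2L$ dyadic intervals $I$. By (1), $|S\cap I|^2\le\alpha(S)T_I$ for each of them. Now apply the Cauchy–Schwarz inequality. □

The second ingredient singles out positions that deserve a higher probability. There may be too many of them to store, so they are represented implicitly.

A *filter of width $M$* is a one-pass procedure that defines, at each moment, a set of at most $M$ *candidates* among the positions read so far. A position can become a candidate only when it arrives. The filter need not store its candidates. We require instead that, if a position has been stored since its arrival together with a small record, then the memory of the filter suffices to update the record and to tell whether the position is still a candidate. The *output* of the filter is its final set of candidates.

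Suppose positions are marked independently with probability $q$, using coins that the filter does not see. We can then obtain the marked part of the output by storing only the marked candidates. With high probability there are $O(qM+L)$ of these at all times.

For an integer $D\ge1$ let $N_D=\{b\in N: d_B(b)\le D\}$.

**Proposition 2.5** *Let $1\le D\le m$ and $k\ge4tL^2$ be integers. There is a randomized procedure using $k^{O(1)}$ memory bits which, with high probability, is a filter on $B$ of width $Dk^{O(1)}$ whose output $\Phi_D$ has the following properties.*

*(a) Every $i\in B\setminus\Phi_D$ satisfies $\alpha(\Gamma(a_i)\cap N_D)<2t$.*

*(b) For every $b\in N_D$, the set of positions of $B\setminus\Phi_D$ adjacent to $b$ is a union $X_b\cup Y_b$, where*
$$\alpha(X_b)\le9tkL^2,\qquad |Y_b|\le5L^4\sqrt{tT(B)/k}.$$

**Proof.** All marks in this proof are independent and have probability $q=\min\{1,c_0L/D\}$.

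*Blocks.* A *block of rank $h$* is an interval $E$ with $T(E)<k^h$. Blocks of rank $0$ are empty. While a block of rank $h\ge1$ is read, we cut it as
$$E_1,\ x_1,\ E_2,\ x_2,\ \ldots$$
Here each *child* $E_\ell$ is the longest possible block of rank $h-1$, perhaps empty, and each *separator* $x_\ell$ is a single position. Since $T(E_\ell\cup\{x_\ell\})\ge k^{h-1}$, there are fewer than $k$ separators and at most $k$ children. If this cutting is continued recursively, every position becomes a separator of some block.

We construct a filter on $E$, with output $\Phi(E)$, by induction on the rank. It runs the filter of rank $h-1$ on each child. In addition it selects some *heavy* positions in each child, and it prunes its candidates when $E$ ends.

*Heavy positions.* We use iterative reweighting, in the manner of Clarkson [11]. At the start of $E$ give each element of $N$ weight $1$. The weights $w$ stay fixed within a child.

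While a child is read, store the set $Z$ of its marked heavy positions, and let $U=\{b:d_Z(b)\le2qD\}$. An arriving position $i$ is declared heavy if
$$w(\Gamma(a_i)\cap U)>\frac{w(N)}{8tk}.$$
Its mark is drawn after this decision.

Each addition to $Z$ increases $\sum_bw(b)\min\{d_Z(b),\lfloor2qD\rfloor+1\}$ by more than $w(N)/(8tk)$. This sum never exceeds $3qDw(N)$, so $|Z|\le24tkqD$. The marks of successive heavy positions are independent. Hence, by the Chernoff bound, with high probability the child has at most $50tkD$ heavy positions. Also with high probability $N_D\subseteq U$ throughout, since a member of $N_D$ is adjacent to at most $D$ positions.

When the child ends, use the final $U$ to define
$$\Lambda=\Big\{x: w(\Gamma(x)\cap U)\le\frac{w(N)}{8tk}\Big\},\qquad \Delta=\{b\in U:\alpha(\Gamma(b)\cap\Lambda)\ge2t\}.$$
The set $U$ only shrinks, so $a_i\in\Lambda$ for every position $i$ of the child that is not heavy. Moreover $w(\Delta)<w(N)/k$. Otherwise Lemma 2.1, applied to $\Lambda$ and the restriction of $w$ to $\Delta$, would contradict the definition of $\Delta$.

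Call the child *bad for* $b$ if $b\in\Delta$. Double the weights on $\Delta$ and proceed to the next child. The total weight never exceeds $n(1+1/k)^k<3n$. Consequently,
$$\text{for each } b\in N,\text{ at most } L \text{ children of } E \text{ are bad for } b.\tag{4}$$
The sets $Z$ of all the children are kept until $E$ ends. They determine the weights.

*Pruning.* Let $\Psi(E)$ consist of the separators of $E$, the heavy positions of its children, and the sets $\Phi(E_\ell)$. Until $E$ ends, the candidates are the separators and heavy positions seen so far, the outputs of the finished children, and the candidates of the current child.

With a fresh set of marks, used for no other purpose, obtain the marked part of $\Psi(E)$. Let $W$ be the set of elements adjacent to at most $2qD$ of these marked positions. The marks are independent of $\Psi(E)$. Thus with high probability
$$N_D\subseteq W,\qquad\text{and}\qquad d_{\Psi(E)}(b)\le4D\ \text{ for all } b\in W.$$
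Choose a cover $C$ of $W$ and put
$$\Phi(E)=\{i\in\Psi(E):\ a_i\in\Gamma(C)\ \text{ or }\ \alpha(\Gamma(a_i)\cap W)\ge2t\}.$$

*Width and memory.* At most $4tD$ positions of $\Psi(E)$ satisfy the first condition. Fewer than $32tD$ satisfy the second. Otherwise, weight each element by the number of such positions that it occupies, and apply Lemma 2.1 with $\Lambda=W$ to get a contradiction. Hence $|\Phi(E)|\le36tD$.

It follows that the width at rank $h$ exceeds the width at rank $h-1$ by $O(tk^2D)$. The filter stores its sets $Z$, its marked candidates, and the memory of the filter on the current child. The record of a position consists of its element and, for each rank, whether it is a separator, whether it is heavy, and whether it has been pruned.

The rank needed for $B$ is $O(L)$, but it is not known in advance. We try all these ranks in parallel, and abandon rank $h$ once the value of $T$ on the part already read reaches $k^h$. At the end we let $\Phi_D$ be the output for the least surviving rank $h$, so that $k^{h-1}\le T(B)<k^h$. The total width is $Dk^{O(1)}$. Since $qD\le c_0L$, the memory is $k^{O(1)}$.

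*Property (a).* Suppose $\alpha(\Gamma(a_i)\cap N_D)\ge2t$. The position $i$ is a separator of some block $E$, so it lies in $\Psi(E)$. Since $N_D\subseteq W$ at every block, it survives the pruning in $E$ and in all the ancestors of $E$.

*Property (b).* Fix $b\in N_D$. For a block $E$ let $\mathrm{Lost}(E)$ be the set of positions of $E\setminus\Phi(E)$ adjacent to $b$. Each $i\in\mathrm{Lost}(E)$ is of one of three kinds.

1. It lies in $\Psi(E)$. Then $a_i\in\Gamma(b)\setminus\Gamma(C)$. This set has independence number at most $t^2L$, since $b\in W$.
2. It lies outside $\Psi(E)$, in a child that is not bad for $b$. Then it is not heavy, so $a_i\in\Gamma(b)\cap\Lambda$ for that child. This set has independence number less than $2t$, since $b\in U\setminus\Delta$.
3. It lies outside $\Psi(E)$, in a child $E_\ell$ that is bad for $b$. Then $i\in\mathrm{Lost}(E_\ell)$.

The positions of the first two kinds form a set $X(E)\subseteq E$ with $\alpha(X(E))\le t^2L+2tk\le3tk$. Thus
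$$\mathrm{Lost}(E)\subseteq X(E)\cup\bigcup_{E_\ell\text{ bad for }b}\mathrm{Lost}(E_\ell),\tag{5}$$
and by (4) the union has at most $L$ terms.

If $E$ has rank $u$, Lemma 2.4 gives $|X(E)|\le\sqrt{6Ltk^{u+1}}$. As $2L\le\sqrt k$, induction on $u$ in (5) gives
$$|\mathrm{Lost}(E)|\le2\sqrt{6Ltk^{u+1}}.$$
Now start from $B$ and apply (5) through three generations. This covers $\mathrm{Lost}(B)$ by at most $1+L+L^2\le3L^2$ sets $X(E)$, together with at most $L^3$ sets $\mathrm{Lost}(E)$ of rank $h-3$. The latter contribute nothing if $h\le3$. Let $X_b$ be the part of $\mathrm{Lost}(B)$ covered by the former sets, and let $Y_b$ be the rest. Then $\alpha(X_b)\le9tkL^2$ and
$$|Y_b|\le2L^3\sqrt{6Ltk^{h-2}}\le5L^4\sqrt{tT(B)/k}.\qquad\Box$$

**Proof of Theorem 2.3.** Put
$$k=c_0t^4L^{14}/\lambda^2,\qquad s=c_0t^3kL^8/\lambda^2.$$
Run the filter of Proposition 2.5 on $B$ for $D=1,2,4,\ldots,|B|$. Using fresh coins, sample each $i\in B$ independently with probability
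$$\pi_i=\min\Big\{1,\ s\cdot\max\Big(p_i,\ \max_{D:\,i\in\Phi_D}\frac1D\Big)\Big\},$$
where an empty maximum is $0$.

This can be done in one pass. At each moment compute a provisional $\pi_i$, using the dyadic intervals completed so far and the current candidates. This value never increases. When it falls from $\pi$ to $\pi'$, a stored position is kept with probability $\pi'/\pi$. A stored position has been stored since its arrival, so a single counter supplies all its values $r_i(I)$.

The part of $B$ already read is a union of at most $L$ completed dyadic intervals, and $\sum_{i\in I}r_i(I)\le T_I$ for each of them. Together with the bounds on the widths, this shows that the sum of the provisional probabilities is always small. With high probability, so is the sample.

While $B'$ is read, compute $\sum_{j\in B'}K(a_i,a_j)$ for each sampled $i$. Divide it by $\pi_i$ and add the results. This is our estimate of the last sum in (2).

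To analyze it, fix a successful outcome of the filters, and write $e=e(B\cup B')$. For $y_i\ge0$, let $\mathrm{err}(y)$ be the expected absolute error of $\sum_{i\text{ sampled}}y_i/\pi_i$ as an estimate of $\sum_iy_i$. The function $\mathrm{err}$ is subadditive, and
$$\mathrm{err}(y)\le2\sum_iy_i,\qquad \mathrm{err}(y)^2\le\sum_{i:\,\pi_i<1}y_i^2/\pi_i.\tag{6}$$

Fix $D$, and consider the pairs $(i,j)$ with $i\in B$ and $j$ in
$$B'_D=\{j\in B': D/2<d_B(a_j)\le D\}.$$
Let $C\subseteq N_D$ be a cover of $\{a_j:j\in B'_D\}$, and let $Y=\bigcup_{c\in C}Y_c$. We split the pairs into three groups.

First take those with $i\in\Phi_D$. For a fixed $j$, the second bound in (6) gives an error of at most $D/\sqrt s\le2d_B(a_j)/\sqrt s$. The total for this group is at most $2e/\sqrt s$.

For $i\notin\Phi_D$, let $S_i$ be the set of positions of $B'_D$ adjacent to $a_i$, and let $y_i=\sum_{j\in S_i}K(a_i,a_j)$. Property (a) gives $\alpha(S_i)<2t$. Hence by (1),
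$$y_i^2\le2t\sum_{j\in S_i}d_{B'}(a_j)\le2te.\tag{7}$$

The second group consists of the pairs with $i\in Y$. By (6), (7), property (b) and $T(B)\le4Le$, its error is at most
$$2|Y|\sqrt{2te}\le30t^2L^5e/\sqrt k.$$

The third group consists of the pairs with $i\notin\Phi_D\cup Y$. For $j\in B'_D$ let $S^j$ be the set of such positions $i$ that are adjacent to $a_j$. Each $i\in S^j$ either lies in $X_c$ for some $c\in C$, or has $a_i\in\Gamma(a_j)\setminus\Gamma(C)$. Therefore $\alpha(S^j)\le10t^2kL^2$. By (6), (7) and Lemma 2.4, the square of the error for this group is at most
$$\sum_{i\notin\Phi_D\cup Y}\frac{y_i^2}{sp_i}\le\frac{2t}{s}\sum_{j\in B'_D}d_{B'}(a_j)\sum_{i\in S^j}\frac1{p_i}\le\frac{160\,t^3kL^4e^2}{s}.$$

By the choice of $k$ and $s$, the three errors add up to at most $\lambda e/(40L^2)$. There are at most $L$ values of $D$. By Markov's inequality, with probability at least $0.9$ the total error is at most
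$$\frac{\lambda e}{4L}\le\frac{\lambda J(B\cup B')}{2L}.$$
The median of $c_0L$ independent copies of the whole construction achieves this with high probability.

It remains to supply the numbers $T_I$. Run the construction with independent coins for every dyadic interval of length at least two. Define $\hat J(I)$ recursively from (2), with $\hat J(I)=1$ for single positions, and put $T_I=\lfloor3\hat J(I)\rfloor$. When an element arrives, shorter intervals are processed first, so each $T_I$ is available in time.

Suppose all the estimates made inside $I$ succeed. Since $J$ is superadditive, each interval length contributes at most $\lambda J(I)/L$ to the error, and so $|\hat J(I)-J(I)|\le\lambda J(I)$. This implies (3). The numbers $T_I$ used for $B$ and $B'$ do not depend on the coins used for that pair, so we may condition on them. By induction and a union bound, all the estimates succeed with high probability. Only one interval of each length is active at a time, and hence the total memory is small. □

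### 2.3 Estimating $J$ in several passes

With further passes only the separated fans matter. The algorithm repeatedly shrinks a family of stars, in the spirit of the container argument of Kleitman and Winston [15], until Theorem 2.3 applies to what is left.

**Theorem 2.6** *For every relation $R$ and every $0<\lambda\le1$ there is a randomized algorithm that makes $O\big((\sigma(R)+1)^3\lg(nm/\lambda)\big)$ passes, uses $\big((\sigma(R)+1)\lg(nm)/\lambda\big)^{O(1)}$ memory bits and, with probability at least $3/4$, outputs a number within $\lambda J$ of $J$.*

**Proof.** Take $t=\max\{\sigma,1\}+1$. In this proof $d(b)$ and $e$ refer to the whole sequence. For each $D=1,2,4,\ldots,m$ we first construct implicit sets $P_D,Q_D\subseteq N$ such that, with high probability:

(i) at most $512t^6LD$ positions hold elements of $P_D$;

(ii) $d(b)>D$ for all $b\in Q_D$;

(iii) $\alpha\big(\Gamma(b)\setminus(P_D\cup Q_D)\big)<t$ for all $b\notin Q_D$.

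A *star* consists of a center and an independent set of $t$ leaves adjacent to it. The center and the leaves are its *vertices*. Start with $P_D=Q_D=\emptyset$. A star is *live* if it has no leaf in $P_D$ and no vertex in $Q_D$. We proceed in rounds until no star is live, which gives (iii).

Two stars *clash* if a leaf of one is adjacent to a vertex of the other. Any $t$ pairwise non-clashing stars would form a separated $t$-fan. So by Turán's theorem, two independently and uniformly chosen live stars clash with probability at least $1/t$. By symmetry, a leaf of the first is adjacent to a vertex of the second with probability at least $1/(2t)$.

Let $H$ be the set of elements that are adjacent to a vertex in at least a $1/(4t^2)$ fraction of the live stars. If the first star has no leaf in $H$, the conditional probability of the last event is at most $1/(4t)$. Hence at least a $1/(4t)$ fraction of the live stars have a leaf in $H$.

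A round takes one pass. It counts the positions that hold elements of $H$, and draws $c_0t^3L$ independent uniform samples from these positions, if there are any. If the count is at most $32t^3D$, add $H$ to $P_D$.

Otherwise add to $Q_D$ every element adjacent to at least a $1/(16t^3)$ fraction of the sample. With high probability each such element is adjacent to at least a $1/(32t^3)$ fraction of the counted positions, which gives (ii). By the definition of $H$, a random member of the sample is adjacent to a vertex of a random live star with probability at least $1/(4t^2)$. For a star that remains live, the conditional probability is at most $(t+1)/(16t^3)\le1/(8t^2)$.

In either case, at least a $1/(8t^2)$ fraction of the live stars are removed. There are at most $n^{t+1}$ stars, so there are at most $16t^3L$ rounds. This gives (i). The counts and samples determine all the sets involved, and they occupy small memory. The values of $D$ are treated in parallel.

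Next suppose we know a bound $g=D_0^2\ge e$, where $D_0\le m$ is a power of two. We show how to estimate $J$ to within $\lambda g/40$. Let $G=N\setminus(P_{D_0}\cup Q_{D_0})$. By (iii), the restriction of $R$ to $G$ has no star, and hence no $t$-fan. Theorem 2.3 therefore estimates the contribution of the pairs with both elements in $G$ to within $\lambda g/80$.

The remaining contribution is $\sum_{a_i\notin G}y_i$, where
$$y_i=\sum_{j:\,a_j\notin G}K(a_i,a_j)+2\sum_{j:\,a_j\in G}K(a_i,a_j)\le2d(a_i).$$
Let $D(i)$ be the least power of two $D\ge D_0$ with $a_i\notin Q_D$. It exists since $Q_m=\emptyset$. Put $\kappa=520t^6L$. For $D\ge D_0$, at most $g/D\le D$ positions hold elements of $Q_D$, by (ii). Combining this with (i), (iii) and (1), we get $d(a_i)\le\kappa D(i)$. Also, either $D(i)=D_0$ or $D(i)<2d(a_i)$, so
$$\sum_{a_i\notin G}D(i)\le D_0(512t^6LD_0+D_0)+2e\le\kappa g.$$

In one pass, sample each $i$ with $a_i\notin G$ with probability $\min\{1,sD(i)/g\}$, where now $s=c_0\kappa/\lambda^2$. In another pass compute the sampled $y_i$ exactly. The expected size of the sample is at most $s\kappa$. The unbiased estimate of $\sum y_i$ has variance at most
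$$\sum_{a_i\notin G}\frac{4d(a_i)^2g}{sD(i)}\le\frac{4\kappa g^2}{s}.$$
By Chebyshev's inequality its error is at most $\lambda g/80$ with probability at least $3/4$. Taking medians, both parts of the estimate succeed with high probability.

Finally, begin with $g=m^2$. If the estimate is at most $g/10$, then $J\le g/8$ and $e\le g/4$, and we repeat with $g/4$. Otherwise $J\ge3g/40$, and the estimate is within $\lambda J$ of $J$. Since $e\ge1$, we stop after at most $L$ repetitions. □

## 3 Lower bounds

In this section $R$ is again the original relation. We use two standard results on randomized communication with error probability $1/4$. Suppose the first party holds $x\subseteq\{1,\ldots,u\}$.

- If the second party holds $i$, deciding whether $i\in x$ with a single message from the first party requires $\Omega(u)$ bits [16].
- If the second party holds $y\subseteq\{1,\ldots,u\}$, deciding whether $x$ and $y$ intersect requires $\Omega(u)$ bits, with any number of messages [14].

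As in [3], the parties simulate a streaming algorithm by exchanging its memory. An algorithm *approximates $J$ within a factor $\gamma$* if its output lies in $[J/\gamma,\gamma J]$ with probability at least $3/4$.

### 3.1 One-pass algorithms

**Theorem 3.1** *For every fixed $\gamma\ge1$ and every relation $R$, a one-pass algorithm that approximates $J$ within a factor $\gamma$ uses $\Omega\big(\min\{\tau(R),m\}^{1/2}\big)$ memory bits.*

**Proof.** Take a $\tau$-fan, and put
$$z=\lceil3\gamma^2\rceil,\qquad u=\Big\lfloor\sqrt{\min\{\tau,m/2\}}\big/z\Big\rfloor,\qquad \ell=(uz)^2.$$
The first party inserts $z$ copies of $c_j$ for each $j\in x$. The second inserts the first $\ell$ entries of $Y_i$. The total length is at most $m$. If $i\notin x$, no pair crosses between the two parts, and $J\le(uz)^2+\ell=2\ell$. If $i\in x$, then $J\ge z\ell\ge3\gamma^2\ell$. The algorithm distinguishes these cases, so it uses $\Omega(u)$ bits. □

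### 3.2 Multi-pass algorithms

**Theorem 3.2** *For every fixed $\gamma\ge1$ and every relation $R$, an algorithm that approximates $J$ within a factor $\gamma$ in $p$ passes with $M$ memory bits has $pM=\Omega\big(\min\{\sigma(R),m\}^{1/4}\big)$.*

**Proof.** Take a separated $\sigma$-fan. Put $z=\lceil3\gamma^2\rceil u$ and $\ell=uz^2$, where $u$ is the largest integer for which $2u\ell\le\min\{\sigma,m\}$. The first party inserts $z$ copies of $c_j$ for each $j\in x$. The second inserts the first $\ell$ entries of $Y_j$ for each $j\in y$. If $x$ and $y$ are disjoint, then $J\le(uz)^2+u\ell=2u\ell$. Otherwise $J\ge z\ell\ge3\gamma^2u\ell$. The simulation sends at most $2pM$ bits, so $pM=\Omega(u)$. □

Storing the whole sequence takes $O(m\lg n)$ bits. This observation and the four theorems above prove the first two rows of the table.

### 3.3 Deterministic algorithms

The upper bound in the third row uses familiar tools: sampling by sensitivity [17], its connection with non-redundancy [7], and merging along a binary tree [6].

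**Proposition 3.3** *A deterministic one-pass algorithm that approximates $J$ with relative error $0.1$ uses $\Omega\big(\min\{\tau+\iota,m\}^{1/2}\big)$ memory bits. For every $0<\lambda\le1$, relative error $\lambda$ can be achieved deterministically in one pass with $\big((\tau+\iota+1)\lg(nm)/\lambda\big)^{O(1)}$ bits.*

**Proof.** By [3, Proposition 3.7], approximating $F_2$ deterministically with relative error $0.1$, for sequences of length $u/2$ over $u$ elements, requires $\Omega(u)$ bits. This gives the bound $\Omega(\min\{\iota,m\})$. Together with Theorem 3.1 it proves the first assertion.

For the second, define $K$ and $L$ as before. Let $V_1$ be the set of elements related to themselves, and let $V_0=N\setminus V_1$. Call the following functions on $N$ *tests*:
$$\mathbf 1_{V_0},\qquad \mathbf 1_{V_1},\qquad K(\cdot,b)\mathbf 1_{V_0}\ \ (b\in N),$$
$$K(\cdot,b)\mathbf 1_{V_1}\ \ (b\in V_0),\qquad (1+K(\cdot,b))\mathbf 1_{V_1}\ \ (b\in V_1).$$
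Their nonzero values lie in $[\frac12,2]$.

Consider a family of tests in which each support has an element that lies in no other support. If $u\ge2$ of these tests are supported in $V_0$, they are all of the third type. If $u\ge2$ are supported in $V_1$, they are all of the fourth type. In either case we find $u$ elements, each adjacent to a member of $V_0$ that is adjacent to none of the others. Repeating these members of $V_0$ gives a $u$-fan. The family therefore has at most $2\tau+2$ tests.

We claim that a multiset of at most $2m$ elements can be replaced by one with $O((\tau+1)L^2/\eta^2)$ distinct elements, while the sum of every test changes by a factor $1\pm\eta$. For each power of two $D$, consider the tests whose supports contain at most $D$ members of the multiset. Passing to a minimal subfamily with the same union shows that this union contains at most $(2\tau+2)D$ members.

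Assign to each member the least $D$ for which it lies in the union. Keep it with probability $1/z$ and give it multiplicity $z$, where $z=\max\{1,\lfloor\eta^2D/(c_0L)\rfloor\}$. If the support of a test contains $D'$ members, each of them has $D<2D'$. By the Chernoff bound all the sums are preserved with high probability. The expected number of members kept is $O((\tau+1)L^2/\eta^2)$. A suitable replacement thus exists, and it can be found by exhaustive search.

Apply the claim, with $\eta/L$ in place of $\eta$, each time the multisets of two sibling dyadic intervals are merged. We end with a multiset whose test sums are within $1\pm2\eta$ of those of $A$, and we output its self-join size.

To bound the error, split the bilinear form $K$ according to $V_0$ and $V_1$, and replace the true frequencies by the new ones in one argument at a time. By the tests of the third and fourth types, the parts that involve $V_0$ change by a factor $1\pm O(\eta)$. By the tests of the second and fifth types, the part on $V_1\times V_1$ changes by $O(\eta m_1^2)$, where $m_1$ is the number of positions holding elements of $V_1$. By (1), $m_1^2\le2\iota J$. It suffices to take $\eta=\lambda/(c_0(\iota+1))$. □

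## 4 Bounds for particular relations

The parameters are often easy to estimate.

*Proximity.* Suppose $aRb$ means that two points are at distance at most $1$. Then $\tau$ is at most the largest number of points in a unit ball whose pairwise distances all exceed $1$. For any norm on $\mathbb R^d$ this is at most $3^d$. The distance threshold is not relaxed.

*Algebraic conditions and thresholds.* Suppose $R$ is symmetric and is the pattern of nonzero entries of a matrix of rank $d$ over some field. A $t$-fan yields a nonsingular diagonal submatrix of order $t$, so $\tau\le d$. For the relation $a+b\ge\theta$ the neighborhoods are nested, and $\tau\le1$.

*Disjunctions.* We have
$$\tau(R_1\cup R_2)\le\tau(R_1)+\tau(R_2).$$
Indeed, in a larger fan of the union, each center is $R_h$-adjacent to more than $\tau(R_h)$ entries of its list for some $h\in\{1,2\}$. For some $h$, more than $\tau(R_h)$ centers are of this type, which is impossible. The relations that allow polylogarithmic space in one pass are therefore closed under disjunction.

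*Conjunctions.* These relations are not closed under conjunction. On records $(x,y)\in\{1,\ldots,r\}\times\{0,1\}$, the relations "same $x$" and "different $y$" both have $\tau\le2$. Their conjunction has a separated $r$-fan, with centers $(x,0)$ and lists that repeat $(x,1)$.

*The effect of further passes.* On the same records, let $(x,0)\sim(x',0)$ when $x\ne x'$, let $(x,1)\sim(x',1)$ always, and let $(x,0)\sim(x',1)$ when $x=x'$. The centers $(x,1)$ show that $\tau\ge r$. An independent list has at most two distinct entries, so $\sigma\le2$. For $m=r$, one pass requires $\Omega(\sqrt r)$ bits, whereas $O(\lg r)$ passes need only polylogarithmic memory.

## 5 Concluding remarks

Both randomized lower bounds use only two parties, and the algorithms show that additional parties can improve them at most polynomially. This is special to binary relations. The moment $F_3$ counts the triples of positions that hold equal elements. Two parties can approximate it within a constant factor by adding the values on their own parts, yet every constant-factor streaming approximation needs $n^{\Omega(1)}$ bits [5]. A classification for ternary relations would have to include obstructions that involve many parties.

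Our upper bounds have large exponents, and the algorithms use exhaustive search. It remains to find the exact dependence on $\tau$ and $\sigma$, and to decide when small space can be combined with fast updates. We also leave open the classification for a fixed number of passes greater than one, for sequences with deletions, and for real-valued similarity functions.
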